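# Which Spectral GNNs Can Be Unlearned? The Exact Time Exponent and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified graph unlearning has been scaled to very large graphs for propagation filters whose monomial coefficients have absolute sum at most one. Spectral GNNs such as ChebNetII use filters that are only bounded on the spectrum, and the cost of unlearning them has been unknown.

We determine this cost for logistic regression on filtered features. It is governed by the size of the filter on explicit convex regions that interpolate between the interval $[-1,1]$ and the complex unit disc. For every regular family of filters of order $L=\lfloor\kappa\ln n\rfloor$, we give a formula for an exponent $E(\kappa)$. After polynomial preprocessing, a small batch of edges can be unlearned in time $n^{E(\kappa)+\gamma}$ for every $\gamma>0$. Under the Strong Exponential Time Hypothesis, no certified mechanism with noise $n^{-1+o(1)}$ achieves $n^{E(\kappa)-\gamma}$. For Chebyshev filters on sparse graphs, unlearning is polynomially faster than retraining exactly when $\kappa<1.5088\ldots$, the reciprocal of the Laplace limit. Unconditionally, the same threshold decides whether the trained model can absorb polynomially many adversarial removals.

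## 1 Introduction

Graph unlearning removes the effect of given edges, nodes or features from a trained Graph Neural Network (GNN). It is *certified* if the result is close in distribution to a retrained model (Guo et al., 2020). The first certified mechanisms for graphs recomputed the propagation after each request (Chien et al., 2022; Wu et al., 2023). Yi and Wei (2025) identified this step as the bottleneck, and their mechanism ScaleGUN replaces it with approximate local updates. Their analysis covers embeddings $f(\mathbf P)\mathbf X$ with a Generalized PageRank (GPR) filter, that is, $f(t)=\sum_{\ell\le L}w_\ell t^\ell$ with $\sum_\ell|w_\ell|\le1$.

**Motivations.** This condition excludes the filters that make spectral GNNs expressive (Defferrard et al., 2016; He et al., 2021, 2022). The Chebyshev polynomial $T_L$ is bounded by one on the spectrum, yet its coefficients are exponentially large. Yi and Wei apply ScaleGUN to ChebNetII as a heuristic, without a guarantee on privacy or running time.

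One might expect the condition to be an artifact of the analysis, since bounded polynomial filters are stable in operator norm. Operator norms, however, do not say how many embeddings one edge can affect. A GPR filter diffuses a signal, whereas a Chebyshev filter propagates it as a wave. A wave can be collected from a whole graph, passed through a few edges, and spread out again.

**Contributions.** We ask: *for which filters is certified unlearning cheaper than retraining, and by how much?*

- <u>The effect of edge removal on any filter.</u> We bound the change in the embeddings by the size of $f$ on explicit complex regions $\Omega_\theta$. We also construct graphs that attain the bound (Section 3).
- <u>The exact exponent of certified unlearning.</u> We give a mechanism for every bounded polynomial filter and a matching conditional lower bound for every regular family. The lower bound applies to all mechanisms with polynomial preprocessing. It holds even for a strongly convex model with one trainable parameter (Section 4.1).
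- <u>A sharp threshold.</u> We determine unconditionally how many adversarial removals the model can absorb (Section 4.3). For Chebyshev filters the answer is about $n/1.94^L$, and both analyses reach the cost of retraining at $L\approx1.509\ln n$. Bernstein filters have no threshold at logarithmic order. Every family with a steep mid-band transition has one (Section 5).

## 2 Preliminaries

**Notation.** Graphs are undirected and unweighted, with $n$ nodes and $m$ edges. The adjacency and degree matrices $\mathbf A,\mathbf D$ include self-loops. Put $\mathbf P=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ and $\mathbf Q=\mathbf D^{-1}\mathbf A$.

A *filter of order $L$* is a real polynomial $f$ of degree at most $L$ with $|f|\le1$ on $[-1,1]$. Given features $\mathbf X\in\mathbb R^{n\times F}$, the embeddings $\mathbf z_i$ are the rows of $\mathbf Z=f(\mathbf P)\mathbf X$. The $n_t$ training nodes have labels $y_i=\pm1$. The model $\mathbf w^\star$ minimizes
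$$\mathcal L(\mathbf w)=\sum_{i\in[n_t]}l(y_i\mathbf z_i^\top\mathbf w)+\frac{\lambda n_t}{2}\|\mathbf w\|^2,\qquad l(t)=\ln(1+e^{-t}).$$
Primes on data-dependent quantities refer to the data after a removal, and $\mathbf w'$ is the new minimizer. The notation $\tilde O$ hides powers of $\log n$.

**Certified removal.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-certified for a learner $\mathcal A$ if the following holds for every dataset and request. For every event, its probability under $\mathcal M$ and its probability under $\mathcal A$ run on the remaining data are each at most $e^\epsilon$ times the other, plus $\delta$ (Guo et al., 2020). The certificate concerns the released model. The mechanism may use any state stored during preprocessing, which includes training.

Our upper bounds use output perturbation, in which $\mathcal A$ returns $\mathbf w^\star+\mathcal N(0,\sigma^2\mathbf I)$ (Neel et al., 2021; Sekhari et al., 2021). Adding fresh noise to any $\hat{\mathbf w}$ with $\|\hat{\mathbf w}-\mathbf w'\|\le\delta\sigma$ is then $(0,\delta)$-certified.

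**Hardness assumption.** SETH denotes the Strong Exponential Time Hypothesis for randomized algorithms. We use one standard consequence.

**Fact 2.1.** *Assume SETH and fix $\gamma>0$. No algorithm preprocesses $N$ subsets of $[\lceil\log^2N\rceil]$ in polynomial time and then decides, in time $O(N^{1-\gamma})$ and with probability $2/3$, whether a query set is disjoint from one of them.*

Indeed, suppose preprocessing takes time $N^c$. Split one side of an Orthogonal Vectors instance of size $N^{c+1}$ into groups of $N$, and query every group with every vector of the other side, amplifying by repetition. This takes truly subquadratic time, which refutes SETH (Williams, 2005; see also Rubinstein, 2018).

**Polynomial inequalities.** Markov's inequality says that a polynomial $h$ of degree $L$ satisfies $\max|h'|\le(2L^2/r)\max|h|$ on a segment of length $r$. Bernstein's inequality says that a filter of order $L$ satisfies $|f|\le(\eta+\sqrt{1+\eta^2})^L$ inside the ellipse with foci $\pm1$ and semi-minor axis $\eta$.

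## 3 Spectral Propagation under Edge Removal

Although $\mathbf P$ has real spectrum, the effect of a removal depends on complex values of $f$. For $\theta\in[0,1]$ define
$$\Omega_\theta=\overline{\operatorname{conv}}\left\{\frac{\cosh(\theta\xi+\mathrm i\varphi)}{\cosh\xi}:\ \xi\ge0,\ \varphi\in\mathbb R\right\},\qquad M_\theta(f)=\max\Big\{1,\ \max_{\Omega_\theta}|f|\Big\}.$$
Then $\Omega_0=[-1,1]$, $\Omega_1$ is the closed unit disc, and every $\Omega_\theta$ lies between them. Throughout, $p=2/(1-\theta)$ and $q=2/(1+\theta)$. These are conjugate exponents with $1/q-1/p=\theta$. All proofs are in Appendix B.

**Theorem 3.1 (Sensitivity).** *Let $f$ be a filter of order $L$, let $\|\mathbf x\|_\infty\le1$, and remove any $k$ edges from any graph. For every $\theta\in[0,1]$,*
$$\|f(\mathbf P')\mathbf x-f(\mathbf P)\mathbf x\|_q\le O(L^4\log n)\,k^\theta\,n^{(1-\theta)/2}M_\theta(f).$$

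The implied constant is absolute, and no degree bound is needed. To state the converse we pass to exponents.

A *family* is a sequence of filters $f_L$ of order $L$ such that:

- $\max_{[-1,1]}|f_L|\ge1/2$;
- the coefficients are rational and computable in time polynomial in $L$;
- the limit $g(\theta)=\lim_{L\to\infty}L^{-1}\ln M_\theta(f_L)$ exists for every $\theta$.

Thus $g\ge0$ and $g(0)=0$. The family is *regular* if $g$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Its *slope* and its *exponent* are
$$s=\inf_{0<\theta\le1}\frac{g(\theta)}{\theta},\qquad E(\kappa)=\inf_{0\le\theta\le1}\frac{1-\theta+2\kappa g(\theta)}{1+\theta}.\tag{1}$$
It is immediate that $E(\kappa)\le1$, with equality exactly when $\kappa s\ge1$.

A *tangent pair* $(\rho,a)$ is one of the following:

- $(s,0)$, provided $s>0$;
- $(g'(\theta),\,g(\theta)-\theta g'(\theta))$, for any $\theta\in(0,1)$ at which $g$ is positive and differentiable.

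**Theorem 3.2 (Focusing).** *Fix a family, a tangent pair $(\rho,a)$, and rationals $\mu\ge\nu>0$ and $b$ with*
$$\mu+\nu<2\rho,\qquad b<a+(\mu-\nu)/2.$$
*Let $L$ be large, let $K\le L^{O(1)}$ be a power of two, and let $\chi_1,\dots,\chi_N\in\{\pm1\}^K$ with $N\le e^{\nu L}$. In time $e^{O(L)}$ one can construct*

- *a graph with at most $e^{\mu L}L^{O(1)}$ nodes and edges, $N$ marked nodes, and scalar features in $\{0,\pm1\}$,*
- *disjoint edge sets $\mathcal C_1,\dots,\mathcal C_K$, each of size $L^{O(1)}$, and*
- *a number $\Gamma$ with $|\Gamma|\ge e^{bL}$,*

*with the following property. For every $J\subseteq[K]$, after all $\mathcal C_j$ with $j\notin J$ are removed, the $i$-th marked node has embedding exactly $\Gamma\sum_{j\in J}\chi_i(j)$.*

For a tangent pair of the second kind, take $\mu$ near $\rho-a$, $\nu$ near $\rho+a$ and $b=0$. Since $(1+\theta)(\rho+a)=(1-\theta)(\rho-a)+2g(\theta)$, this attains Theorem 3.1 in the exponent.

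## 4 The Cost of Certified Unlearning

**Assumption 4.1.** The feature dimension $F$ and the regularization parameter $\lambda>0$ are constants. Each row of $\mathbf X$ has norm at most one, and $n_t\ge n/2$.

Statements about a family use the order $L=\lfloor\kappa\ln n\rfloor$ for a fixed $\kappa>0$, and hold for all large $n$. The objective has constant condition number, so retraining to inverse-polynomial accuracy takes time $\tilde O(m+n)$.

### 4.1 Edge unlearning

**Theorem 4.2 (Mechanism).** *For all $\gamma,c>0$ there is a constant $r$ with the following property. Let $f$ be any filter of order $L$. After preprocessing in time $(nL)^{O(r)}$, one can take any set of $k$ removed edges and deterministically compute $\hat{\mathbf w}$ with $\|\hat{\mathbf w}-\mathbf w'\|\le n^{-c}$, in time*
$$n^\gamma\,(kL\log n)^{O(r)}\inf_{0\le\theta\le1}\big(n^{1-\theta}M_\theta(f)^2\big)^{1/(1+\theta)}.$$
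*Hence, for a family, any $n^{o(1)}$ edges can be unlearned in time $n^{E(\kappa)+\gamma+o(1)}$ with a $(0,\delta)$-certificate, for any inverse-polynomial $\sigma$ and $\delta$.*

This time covers both the propagation and the update of the weights.

**Theorem 4.3 (Lower bound).** *Assume SETH. Fix a family that is regular or satisfies $\kappa s\ge1$, and let $0<\gamma<E(\kappa)$. Let $\mathcal A$ be any learner whose expected distance from $\mathbf w^\star$ is at most $n^{-1+o(1)}$. No mechanism with polynomial preprocessing is $(O(1),1/4)$-certified for $\mathcal A$ and handles every batch of polylogarithmically many edges in time $n^{E(\kappa)-\gamma}$. This holds even for $F=1$ and $m=\tilde O(n)$.*

The hypothesis on $\mathcal A$ covers output perturbation with $\sigma=1/n$, so the two theorems match. It also covers the loss perturbation $\mathbf b^\top\mathbf w$ used by ScaleGUN whenever $\mathbf b$ has standard deviation $n^{o(1)}$, since that perturbation moves the minimizer by at most $\|\mathbf b\|/(\lambda n_t)$.

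**Analytical challenges.** A removal may change all $n$ embeddings, so the mechanism cannot list the changes. It locates the few large changes, whose number Theorem 3.1 bounds, and sums the rest through precomputed moments.

The lower bound must carry a signal through a narrow cut with exactly the loss that Theorem 3.1 allows. We use layered graphs whose widths follow a hyperbolic cosine. On them, propagation reduces exactly to a path with constant weights. A Hadamard design then lets many such graphs share their marked nodes without interfering.

### 4.2 Node feature unlearning and node unlearning

A feature request deletes the features and label of a node. A node request deletes its edges as well.

**Corollary 4.4.** *For every filter, the features of $k$ nodes can be unlearned in time $n^\gamma(kL\log n)^{O(r)}$, with the preprocessing and accuracy of Theorem 4.2. Theorems 4.2 and 4.3 also hold for node unlearning, with the size of a request measured by the total degree of its nodes.*

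The obstruction therefore comes only from changes to the graph structure.

### 4.3 Sequential unlearning

With more noise, unlimited sequences of requests can be handled using only ordinary training. The relevant quantity is then the number of removals that the model can absorb.

**Theorem 4.5 (Removal capacity).** *Fix any family.*

1. *If $0<\gamma<1-\kappa s$, there is $\beta>0$ such that removing any $n^{1-\kappa s-\gamma}$ or fewer edges changes $\mathbf w^\star$ by at most $n^{-\beta}$. It also changes the entries of $\mathbf Z$ by at most $n^{-\beta}$ on average.*
2. *If $s>0$, then for all $\gamma,\beta>0$ there is a dataset with $O(n)$ edges and the following property. Removing at most $n^{\max\{0,1-\kappa s\}+\gamma}$ edges moves $\mathbf w^\star$ by at least $n^{-\beta}$, and changes $n^{1-o(1)}$ embeddings by at least $n^{-\beta}$ each.*

Part 1 gives a sequential algorithm. Retrain once every $n^{1-\kappa s-\gamma}$ requests, and in between release the stored model with fresh noise $\sigma=n^{-\beta/2}$. Each release is $(0,O(n^{-\beta/2}))$-certified. On sparse graphs the amortized time is $\tilde O(n^{\kappa s+\gamma})$.

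Part 2 shows that the exponent $\min\{1,\kappa s\}$ is optimal among methods that store the embeddings, which include lazy local propagation. Any such method with mean absolute error $n^{-2\beta}$ must overwrite $n^{1-o(1)}$ entries during these removals. No hardness assumption is involved.

## 5 Application to Common Filters

Define
$$\eta(\theta)=\sup_{\xi\ge0}\frac{\sinh\theta\xi}{\cosh\xi},\qquad\Lambda=\max_{\xi\ge0}\frac{\xi}{\cosh\xi}=0.6627\ldots$$
The constant $\Lambda$ is known as the Laplace limit.

**Proposition 5.1.**

1. *Every family has $g\le\operatorname{arsinh}\eta$ and $s\le\Lambda$. The Chebyshev family $f_L=T_L$ is regular and attains both bounds.*
2. *Every GPR filter has $M_\theta=1$.*
3. *Every Bernstein filter $f(t)=2^{-L}\sum_jc_j\binom Lj(1+t)^{L-j}(1-t)^j$ with $|c_j|\le1$ has $M_\theta\le e^{L\theta^2/2}$.*
4. *If a family satisfies $\max_{[-1/2,1/2]}|f_L'|\ge cL$ for a constant $c>0$, then $s\ge c/18$.*

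| Filters | Slope $s$ | Exponent $E(\kappa)$ |
|---|---|---|
| GPR | $0$ | $0$ |
| Bernstein, with coefficients bounded by one | $0$ | below $1$ for every $\kappa$ |
| Chebyshev | $\Lambda$ | $1$ exactly when $\kappa\ge1/\Lambda=1.5088\ldots$ |
| Any family | at most $\Lambda$ | below $1$ when $\kappa<1/\Lambda$ |
| Mid-band derivative at least $cL$ | at least $c/18$ | $1$ when $\kappa\ge18/c$ |

The last row shows that changing the polynomial basis cannot remove the obstruction. It is forced by the ability to separate nearby frequencies in the middle of the spectrum.

## 6 Conclusion

We determined the time exponent of certified edge and node unlearning for regular families of spectral filters, and the order at which it reaches that of retraining. Some restriction beyond boundedness on the spectrum, such as the coefficient condition in ScaleGUN, is necessary for scalability.

The results are asymptotic and worst-case, and we report no experiments. The upper bounds concern a fixed filter with a logistic output layer. Theorem 4.2 settles the exponent, but its preprocessing is a polynomial of high degree. Whether near-linear preprocessing suffices at that accuracy remains open.

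## A Other Related Works

**Unlearning and dynamic propagation.** Gaur and Sharma (2026) obtain exact unlearning for closed-form ridge models by working within a multi-hop neighborhood. At logarithmic order, that neighborhood can be the whole graph. Dynamic algorithms are known for PageRank (Zhang et al., 2016; Jayaram et al., 2024) and for contractive nonlinear propagation (Banihashem et al., 2026). These results do not cover general bounded filters. Jayaram et al. also prove lower bounds by counting the entries that must change, as we do after Theorem 4.5.

**Spectral filters.** Gama et al. (2020) and Kenlay et al. (2021) study stability in the Euclidean operator norm. Yang et al. (2024) use Chebyshev recurrences to accelerate local propagation on static graphs. We know of no earlier tight bounds on the cost of unlearning such filters.

**Origins of the techniques.** The reduction of an $\ell^p$ numerical range to two points in Lemma B.2 comes from semigroup theory (Liskevich and Perelmuter, 1995; Haase et al., 2016). The link between volume growth and $\ell^p$ spectra is classical; see Bauer et al. (2012). Reductions to weighted paths appear in the study of quantum walks and matrix functions (Childs et al., 2003; Montanaro and Shao, 2024). Signs are realized by two-fold covers as in Bilu and Linial (2006). Backurs et al. (2017) reduce Orthogonal Vectors to risk minimization and gradient evaluation. Our mechanism combines polynomial sufficient statistics (Huggins et al., 2017) with dyadic search for large coordinates (Cormode and Muthukrishnan, 2005).

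## B Proofs of Theoretical Results

**Notation for proofs.** Write $\|h\|_{\Omega_\theta}=\max_{\Omega_\theta}|h|$ and $\omega_\theta(\xi,\varphi)=\cosh(\theta\xi+\mathrm i\varphi)/\cosh\xi$. For fixed $\xi$, these points form an ellipse with semi-axes $\cosh(\theta\xi)/\cosh\xi$ and $\sinh(\theta\xi)/\cosh\xi$.

### B.1 Proof of Theorem 3.1

**Lemma B.1.**

*(a) If $h$ has degree at most $L$, then $\|h'\|_{\Omega_\theta}\le2L^2\|h\|_{\Omega_\theta}$. Moreover, $|h|\le e^2\|h\|_{\Omega_\theta}$ within distance $L^{-2}$ of $\Omega_\theta$.*

*(b) For $0<\theta<1$, every boundary point of $\Omega_\theta$ equals $\omega_\theta(\xi,\varphi)$ for some $\varphi$ and some $\xi$ bounded in terms of $\theta$.*

*Proof.* (a) Each point of $\Omega_\theta$ is joined to $1$ or to $-1$ by a segment of length at least one inside $\Omega_\theta$. Markov's inequality on that segment gives the first claim. Iterating it and summing the Taylor series gives the second.

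(b) The squared support function of the $\xi$-th ellipse in direction $\psi$ is
$$\frac{\sinh^2\theta\xi+\cos^2\psi}{\cosh^2\xi}.$$
It tends to zero as $\xi\to\infty$, so it has a positive maximum $c$. As a function of $y=\cosh^2\xi$, the numerator has strictly decreasing derivative $\theta\sinh(2\theta\xi)/\sinh(2\xi)$. The numerator minus $cy$ is therefore strictly concave and nonpositive, so the maximizing $\xi$ is unique.

The maximizing point on that ellipse is also unique. In the degenerate case $\xi=0$, this holds because $\cos^2\psi=c>0$. The generating set is compact, so each supporting line meets its convex hull in a single generating point. Every boundary point lies on a supporting line. Finally, the ellipses shrink to the interior point $0$, which bounds $\xi$. ∎

For the rest of this subsection, $\mathbf A$ may be any symmetric nonnegative matrix with row sums $d_u\ge1$. Put $\|\mathbf h\|_{r,d}=(\sum_ud_u|h_u|^r)^{1/r}$, with the maximum norm for $r=\infty$.

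**Lemma B.2.** *For $r\in\{p,q\}$ and $\zeta\notin\Omega_\theta$, the operator $(\zeta-\mathbf Q)^{-1}$ has norm at most $1/\operatorname{dist}(\zeta,\Omega_\theta)$ with respect to $\|\cdot\|_{r,d}$.*

*Proof.* If $\theta=1$, then $\mathbf Q$ is a contraction in both norms, and the Neumann series applies.

Otherwise let $\|\mathbf h\|_{r,d}=1$. Put $h_u^*=|h_u|^{r-2}\overline{h_u}$, with $h_u^*=0$ if $h_u=0$. This vector has dual norm one for the pairing $\langle\mathbf h,\mathbf k\rangle=\sum_ud_uh_uk_u$. By symmetry of $\mathbf A$,
$$\langle\mathbf Q\mathbf h,\mathbf h^*\rangle=\tfrac12\sum_{u,v}A_{uv}(h_vh_u^*+h_uh_v^*),\qquad1=\tfrac12\sum_{u,v}A_{uv}(|h_u|^r+|h_v|^r).$$
If $|h_u/h_v|^r=e^{2\xi}$ and $\arg(h_v/h_u)=\varphi$, then
$$\frac{h_vh_u^*+h_uh_v^*}{|h_u|^r+|h_v|^r}=\frac{\cosh((1-2/r)\xi+\mathrm i\varphi)}{\cosh\xi}.$$
This lies in $\Omega_\theta$ because $|1-2/r|=\theta$. If exactly one of $h_u,h_v$ vanishes, the ratio is $0\in\Omega_\theta$. Convexity gives $\langle\mathbf Q\mathbf h,\mathbf h^*\rangle\in\Omega_\theta$. Hence
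$$\|(\zeta-\mathbf Q)\mathbf h\|_{r,d}\ge|\zeta-\langle\mathbf Q\mathbf h,\mathbf h^*\rangle|\ge\operatorname{dist}(\zeta,\Omega_\theta).\qquad∎$$

*Proof of Theorem 3.1.* Halve the weights of the removed edges $\lceil\log_2n\rceil$ times, and then set them to zero. In each of these stages, the weight removed at a node is at most its remaining degree. In the last stage this holds because of the self-loop. It suffices to bound one stage. Thus we may assume that $\mathbf B=\mathbf A-\mathbf A'\ge0$ has row sums $k_u\le d'_u$, with $\sum_uk_u\le2k$.

Let $\zeta$ be at distance $L^{-2}$ from $\Omega_\theta$, so $|\zeta|\le2$. Put $\tilde{\mathbf x}=\mathbf D^{-1/2}\mathbf x$ and $\mathbf h=(\zeta-\mathbf Q)^{-1}\tilde{\mathbf x}$, and define $\mathbf h'$ likewise on the new graph. Then $(\zeta-\mathbf P)^{-1}\mathbf x=\mathbf D^{1/2}\mathbf h$. Since $p\ge2$, we have $\|\tilde{\mathbf x}\|_{p,d}\le n^{1/p}$, and Lemma B.2 gives $\|\mathbf h\|_{p,d}\le L^2n^{1/p}$.

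Subtracting the equations for $\mathbf h$ and $\mathbf h'$ yields
$$(\zeta\mathbf D'-\mathbf A')(\mathbf h'-\mathbf h)=(\mathbf D'^{1/2}-\mathbf D^{1/2})\mathbf x+\zeta(\mathbf D-\mathbf D')\mathbf h-\mathbf B\mathbf h=:\mathbf r.$$
Since $\sqrt{d_u}-\sqrt{d_u'}\le k_u/\sqrt{d_u}$, we have $|r_u|\le\sum_vB_{uv}\psi_{uv}$, where $\psi_{uv}=|\tilde x_u|+2|h_u|+|h_v|$. By Hölder's inequality,
$$W:=\Big(\sum_{u,v}B_{uv}\psi_{uv}^q\Big)^{1/q}\le(2k)^\theta\big(\|\tilde{\mathbf x}\|_{p,d}+3\|\mathbf h\|_{p,d}\big)\le8L^2k^\theta n^{1/p}.$$

Jensen's inequality and $k_u\le d'_u$ give $\|\mathbf D'^{-1}\mathbf r\|_{q,d'}\le W$. Using $q\le2$ and Lemma B.2, we obtain
$$\|\mathbf D'^{1/2}(\mathbf h'-\mathbf h)\|_q\le\|\mathbf h'-\mathbf h\|_{q,d'}\le L^2W.$$
Also $(k_u/\sqrt{d_u})^q\le k_u$, so $\|(\mathbf D'^{1/2}-\mathbf D^{1/2})\mathbf h\|_q\le W$. Therefore
$$\|(\zeta-\mathbf P')^{-1}\mathbf x-(\zeta-\mathbf P)^{-1}\mathbf x\|_q\le16L^4k^\theta n^{1/p}.$$

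Multiply by $f(\zeta)/(2\pi\mathrm i)$ and integrate over the boundary of the $L^{-2}$-neighborhood of $\Omega_\theta$. This convex curve encloses both spectra and has length at most $4\pi$. On it, $|f|\le e^2M_\theta(f)$ by Lemma B.1(a). Cauchy's formula completes the proof. ∎

### B.2 Proof of Theorem 3.2

Let $f=f_L$ and $\tilde f(t)=(f(t)-f(0)-f'(0)t)/t^2$. For $C=\cosh\xi$, define the Fourier coefficients $c_\ell=c_{-\ell}$ by
$$\tilde f(\cos\varphi/C)=\sum_{|\ell|\le L}c_\ell(C)e^{\mathrm i\ell\varphi}.$$

**Lemma B.3.** *Every tangent pair has $\rho\ge0\ge a$. Given $\rho_1<\rho$ and $a_1<a$, for all large $L$ there are $C=\cosh\xi\in L^{-5}\mathbb Z$ with $\xi=O(1)$, and $0\le\ell\le L$, such that $\xi\ell\ge\rho_1L$ and $|c_\ell(C)|\ge e^{a_1L}$.*

*Proof.* The definition of $\tilde f$, Taylor's formula and Lemma B.1(a) give
$$\|f\|_{\Omega_\theta}-1-L^2\le\|\tilde f\|_{\Omega_\theta}\le2L^4\|f\|_{\Omega_\theta}.$$
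Analytic continuation in $\varphi$ gives
$$\tilde f(\omega_\theta(\xi,\varphi))=\sum_\ell c_\ell(C)e^{\theta\xi\ell}e^{\mathrm i\ell\varphi}.\tag{2}$$
Hence, for every fixed $\vartheta\in[0,1]$, and uniformly in $C$ and $\ell$,
$$|c_\ell(C)|e^{\vartheta\xi\ell}\le e^{g(\vartheta)L+o(L)}.\tag{3}$$

Fix $\theta\in(0,1)$ with $g(\theta)>0$. By the maximum principle and Lemma B.1(b), $|\tilde f|$ attains its maximum $e^{g(\theta)L+o(L)}$ on $\Omega_\theta$ at some $\omega_\theta(\xi,\varphi)$ with $\xi$ bounded. Rounding $\cosh\xi$ up to a multiple of $L^{-5}$ moves this point by $O(L^{-5/2})$. By Lemma B.1(a), it changes $|\tilde f|$ by a factor $1-o(1)$.

By (2), some $\ell\ge0$ then gives equality in (3) at $\vartheta=\theta$. Put $\rho_L=\xi\ell/L$ and $a_L=L^{-1}\ln|c_\ell(C)|$. We have shown that
$$a_L+\theta\rho_L=g(\theta)+o(1),\qquad a_L+\vartheta\rho_L\le g(\vartheta)+o(1)\quad\text{for each }\vartheta.$$
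Taking $\vartheta=0$ gives $a_L\le o(1)$.

If $g$ is differentiable at $\theta$, let $\vartheta\to\theta$ from both sides. This gives $\rho_L\to g'(\theta)$ and $a_L\to g(\theta)-\theta g'(\theta)$, which handles pairs of the second kind.

For the pair $(s,0)$, we have $g(\theta)\ge s\theta>0$, so $\rho_L\ge s-o(1)$. Taking $\vartheta=1$ gives $\rho_L\le g(1)/(1-\theta)+o(1)$, and so $a_L\ge-\theta g(1)/(1-\theta)-o(1)$. Now choose $\theta$ small. ∎

*Proof of Theorem 3.2.*

**Step 1: realizing signs and degrees.** Let $H$ be a simple loopless graph with edge signs $\varsigma_{uv}$ and integer *nominal degrees* $d_v\ge\deg_H(v)+2$. Form an ordinary graph as follows.

- Replace each node $v$ by two adjacent nodes $v^+$ and $v^-$.
- For each edge $uv$, join $u^\pm$ to $v^{\pm\varsigma_{uv}}$.
- Add $d_v-\deg_H(v)-2$ new nodes adjacent to both $v^+$ and $v^-$.
- Add all self-loops.

Consider vectors with values $\pm x_v$ at $v^\pm$ and zero on the added nodes. They form an invariant subspace of $\mathbf P$. The self-loop at $v^+$ cancels the edge $v^+v^-$, so $\mathbf P$ acts on this subspace by the matrix $\varsigma_{uv}/\sqrt{d_ud_v}$.

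The graph has size $O(\sum_vd_v)$. Removing both copies of an edge of $H$ gives a graph of the same form, with two nominal degrees lowered by one. It therefore suffices to construct $H$.

**Step 2: layers.** Choose rationals $\rho_1<\rho$ and $a_1<a$ for which the two hypotheses of the theorem still hold. Find $(C,\ell)$ as in Lemma B.3 by exhaustive search. Put
$$\xi_1=\frac{(\mu+\nu)L}{2\ell},\qquad\ell_1=\Big\lfloor\frac{\mu\ell}{\mu+\nu}\Big\rfloor,\qquad\ell_2=\ell-\ell_1.$$
We have $\xi\ge\rho_1$ and $\xi_1\le\xi(\mu+\nu)/(2\rho_1)$, so $C-\cosh\xi_1=\Omega(1)$. Also $2\xi_1\ell_1=\mu L+O(1)$ and $2\xi_1\ell_2=\nu L+O(1)$.

Set $\pi_i=\cosh(\xi_1i)$ for $-\ell_1\le i\le\ell_2$, and continue the sequence constantly on each side. Then $\pi_{i-1}+\pi_{i+1}\le2\cosh(\xi_1)\pi_i$ for all $i$. Define the integers
$$t_i=K\lceil L\pi_i\rceil,\qquad m_i=L^5t_i,\qquad d_i=2Cm_i.$$

A *horn* has layers indexed by $|i|\le2L$. Layer $i$ has $m_i$ nodes of nominal degree $d_i$. Consecutive layers are completely joined by positive edges. There is room for $t_i$ further edges at each node, since for large $L$,
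$$m_{i-1}+m_{i+1}+t_i+2\le\big(2\cosh\xi_1+O(1/L)\big)m_i\le d_i.$$
Take $K$ horns. Let $\mathcal C_j$ consist of both copies of the edges between layers $0$ and $1$ of horn $j$. Its size is $2m_0m_1=L^{O(1)}$.

**Step 3: sources and receivers.** In each horn, attach $t_{-\ell_1}$ private *sources* to every node of layer $-\ell_1$, using positive edges. Sources have feature $1$, and all other nodes have feature $0$.

For each $y\in[m_{\ell_2}]$, create a group of $t_{\ell_2}$ *receivers*. Join each of them to the $y$-th node of layer $\ell_2$ in every horn. Sources and receivers have a common nominal degree $R\ge K+2$, chosen in Step 5.

Split each group into blocks of $K$ receivers. There are at least $e^{\nu L}$ blocks. Assign $\chi_i$ to block $i$, and arbitrary sign vectors to any unused blocks. Let $\mathbf H$ be a $K\times K$ Hadamard matrix whose first row is all ones. The edge from the $h$-th receiver of block $i$ to horn $j$ gets the sign $H_{hj}\chi_i(j)$. The first receiver of block $i$, in its positive copy, is the $i$-th marked node. Within every block, the sign columns of distinct horns are orthogonal.

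**Step 4: exact reduction to a path.** If $j\notin J$, the sources of horn $j$ are disconnected from all receivers and contribute nothing.

If $j\in J$, consider these unit vectors: the normalized indicators of the layers of horn $j$, the normalized indicator of its sources, and its normalized sign column on the receivers. Their span is invariant, because orthogonality makes the last vector send zero into every other horn.

In this basis, the operator $\mathbf J_\varepsilon$ is the adjacency matrix of a path in which every edge has weight
$$\sqrt{m_im_{i+1}/(d_id_{i+1})}=1/(2C),$$
together with two pendant vertices attached at $-\ell_1$ and $\ell_2$. Both pendant edges have weight $\varepsilon=\sqrt{t_i/(d_iR)}=(2CL^5R)^{-1/2}$.

Let $\Phi(\varepsilon)$ be the entry of $f(\mathbf J_\varepsilon)$ between the two pendant vertices. Summing over $j\in J$ gives the claimed formula with
$$\Gamma=\sqrt{\frac{m_{-\ell_1}t_{-\ell_1}}{m_{\ell_2}t_{\ell_2}}}\ \Phi(\varepsilon)=\Theta\big(e^{(\mu-\nu)L/2}\big)\,\Phi(\varepsilon).$$

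**Step 5: the gain.** The function $\Phi$ is a polynomial of degree at most $L$. Its coefficient of $\varepsilon^2$ counts the walks that use each pendant edge once. It therefore equals the $(\ell_2,-\ell_1)$ entry of $\tilde f$ applied to the path. These walks are too short to reach the ends of the path, and the infinite path has Fourier symbol $\cos\varphi/C$. So the coefficient is $c_\ell(C)$.

Let $R$ range over the integers in $[R_0,L^6R_0]$, where $R_0=(K+2)L^3$, and let $\varepsilon_0$ correspond to $R_0$. Every point of $[0,\varepsilon_0]$ is within $\varepsilon_0/L^3$ of one of the resulting values of $\varepsilon$. By Markov's inequality, one of these values satisfies $|\Phi(\varepsilon)|\ge\frac12\max_{[0,\varepsilon_0]}|\Phi|$. Applying the inequality twice gives
$$2|c_\ell(C)|=|\Phi''(0)|\le4L^4\varepsilon_0^{-2}\max_{[0,\varepsilon_0]}|\Phi|.$$
Trying every $R$, we therefore find one with $|\Phi(\varepsilon)|\ge e^{a_1L}L^{-O(1)}$. Then $|\Gamma|\ge e^{bL}$ for large $L$. The nominal degrees sum to $e^{\mu L}L^{O(1)}$, which proves the size bound. ∎

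### B.3 Proof of Theorem 4.2

Since $\|f(\mathbf P)\|_2\le1$, we have $\|\mathbf Z\|_F^2\le n$. The objective is thus $\Omega(n)$-strongly convex and $O(n)$-smooth. Comparison with $\mathbf w=0$ gives $\|\mathbf w^\star\|=O(1)$. Define the *spread* of a removal by
$$S=1+\sum_i\min\{1,\|\mathbf z_i'-\mathbf z_i\|^2\}.$$

**Lemma B.4.** $\|\mathbf w'-\mathbf w^\star\|=O(\sqrt{S/n})$.

*Proof.* Both $l'$ and $l''$ are bounded. So the $i$-th term of the gradient at $\mathbf w^\star$ changes by at most
$$O\big(\min\{1,\|\mathbf z_i'-\mathbf z_i\|\}\big)\,(1+\|\mathbf z_i\|+\|\mathbf z'_i\|).$$
By Cauchy–Schwarz, the new gradient at $\mathbf w^\star$ has norm $O(\sqrt{Sn})$. Now apply strong convexity. ∎

*Proof of Theorem 4.2.* Since $\min\{1,t^2\}\le|t|^q$, Theorem 3.1 gives, for every $\theta$,
$$S\le(kL\log n)^{O(1)}\big(n^{1-\theta}M_\theta(f)^2\big)^{1/(1+\theta)}.$$
It remains to compute $\hat{\mathbf w}$ in time $n^\gamma S(kL\log n)^{O(r)}$. Put $\tau=n^{-\gamma/2}$, $r=\lceil2(c+1)/\gamma\rceil$ and $l_i(t)=l(y_it)$.

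**Preprocessing.** Let $\mathcal B$ consist of the columns of $\mathbf Z$ and all vectors $\mathbf D^{1/2}\mathbf Q^j\mathbf e_u$ with $u\in[n]$ and $j\le L$. Store:

1. $\mathbf w^\star$, $\mathcal B$, and the matrices $\mathbf Q^j$ and $\mathbf Q^j\mathbf D^{-1/2}\mathbf X$ for $j\le L$;
2. the inner product of each pair from $\mathcal B$, restricted to each dyadic interval of $[n]$;
3. the sum $\sum_{i\in[n_t]}l_i^{(j)}(\mathbf z_i^\top\mathbf w^\star)\,\mathbf v_1(i)\cdots\mathbf v_j(i)$, for each $1\le j\le r$ and all $\mathbf v_1,\dots,\mathbf v_j\in\mathcal B$.

This takes time $(nL)^{O(r)}$.

**Representing the new embeddings.** Let $U$ be the set of endpoints of the removed edges, and let $\mathbf x$ be a feature column. Put $\mathbf h_\ell=\mathbf Q'^\ell\mathbf D'^{-1/2}\mathbf x$. By induction,
$$\mathbf h_\ell=\mathbf Q^\ell\mathbf D^{-1/2}\mathbf x+\sum_{j\le\ell}\mathbf Q^{\ell-j}\mathbf r_j,\qquad\mathbf r_0=(\mathbf D'^{-1/2}-\mathbf D^{-1/2})\mathbf x,\quad\mathbf r_{j+1}=(\mathbf Q'-\mathbf Q)\mathbf h_j.$$
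Each $\mathbf r_j$ is supported on $U$. For $u\in U$,
$$d'_u(\mathbf Q'\mathbf h)_u=d_u(\mathbf Q\mathbf h)_u-\sum_{v:\ uv\text{ removed}}h_v.$$
So the first table determines all the $\mathbf r_j$, in order, in time $(kL)^{O(1)}$.

The new embedding is $\mathbf D'^{1/2}$ times a linear combination of the $\mathbf h_\ell$, and $\mathbf D'=\mathbf D$ outside $U$. We thus obtain each column of $\mathbf Z'$ as an explicit combination of $O(kL)$ members of $\mathcal B$.

**Finding the large changes.** Suppose $\|\mathbf w-\mathbf w^\star\|=O(\sqrt{S/n})$. This is $O(1)$ because $S\le n+1$. Put
$$\mathbf t=\mathbf Z'\mathbf w-\mathbf Z\mathbf w^\star=(\mathbf Z'-\mathbf Z)\mathbf w+\mathbf Z(\mathbf w-\mathbf w^\star).$$
Then $\sum_i\min\{1,t_i^2\}=O(S)$. The vector $\mathbf t$ is a combination of $O(kL)$ members of $\mathcal B$. So the second table gives $\sum_{i\in I}t_i^2$ for any dyadic interval $I$ in time $(kL)^{O(1)}$.

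Starting from $[n]$, split an interval whenever this sum exceeds $\tau^2$. Each such interval also has $\sum_{i\in I}\min\{1,t_i^2\}>\tau^2$, so there are $O(S/\tau^2)$ of them on each level. The search finds every $i$ with $|t_i|>\tau$.

**Computing gradients.** The new gradient is
$$\sum_{i\in[n_t]}l_i'(\mathbf z_i^\top\mathbf w^\star+t_i)\,\mathbf z_i'+\lambda n_t\mathbf w.$$
Replace each $l_i'$ by its Taylor polynomial of degree $r-1$ in $t_i$. By multilinearity, the third table evaluates the resulting sum in time $(kL)^{O(r)}$. Then, for each training node with $|t_i|>\tau$, replace its Taylor term by the true term. Every derivative of $l$ is bounded, so the remaining error is $O(\tau^r\sum_i\|\mathbf z'_i\|)=O(n^{-c})$.

Run gradient descent from $\mathbf w^\star$ using these gradients. Each step contracts the distance to $\mathbf w'$ by a constant factor, up to an additive error $O(n^{-c-1})$. By Lemma B.4, all iterates stay within $O(\sqrt{S/n})$ of $\mathbf w^\star$, as required above. After $O(\log n)$ steps the error is at most $n^{-c}$.

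All intermediate magnitudes and error amplification factors are at most $\exp((kL\log n)^{O(1)})$, and at most $\exp((L\log n)^{O(1)})$ once $k\le n^2$ is used in the recursion for $\mathbf r_j$. Finite precision therefore costs only a factor $(L\log n)^{O(1)}$. ∎

### B.4 Proof of Theorem 4.3

**Parameters.** Write $E=E(\kappa)$. We first find a tangent pair and a number $\mu_0$ such that
$$\mu_0\le\min\{1/\kappa,\ \rho-a\},\qquad\kappa(\mu_0+2a)>E-\gamma.\tag{4}$$
If $\kappa s\ge1$, take $(s,0)$ and $\mu_0=1/\kappa$.

Otherwise the family is regular and $E<1$. Let $\phi(\theta)$ be the function minimized in the definition (1) of $E$, so $\phi(0)=1$. With $\rho=g'(\theta)$ and $a=g(\theta)-\theta g'(\theta)$, we have
$$\phi'(\theta)=\frac{2(\kappa(\rho-a)-1)}{(1+\theta)^2}.$$

- Suppose the minimum is attained at an interior point. There $\rho-a=1/\kappa$ and $\kappa(\rho+a)=E$. Also $g(\theta)>0$, since an interior zero of $g$ would give $\rho=a=0$. Take $\mu_0=\rho-a$.
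- Otherwise the minimum is attained only at $1$, and $E=\kappa g(1)>0$. The mean value theorem gives points $\theta\to1$ with $\phi'(\theta)<0$. At these points $\rho-a<1/\kappa$, and $\rho+a=g(\theta)+(1-\theta)\rho\ge g(\theta)\to g(1)$. Again take $\mu_0=\rho-a$.

Given (4), choose rationals $\mu$ slightly below $\mu_0$, $\nu$ slightly below $\mu+2a$, and $b>0$ small. They satisfy the hypotheses of Theorem 3.2, together with $\kappa\mu<1$ and $\kappa\nu>E-\gamma$.

**Encoding the sets.** Let $I_1,\dots,I_N\subseteq[d]$ be an instance of Fact 2.1. Put $L=\lceil\nu^{-1}\ln N\rceil$ and $n=\lceil e^{L/\kappa}\rceil$. Let $K$ be the least power of two exceeding $2d$.

For $j\le d$, set $\chi_i(j)=1$ if $j\in I_i$, and $\chi_i(j)=-1$ otherwise. Set $\chi_i(d+j)=1$, and set all later coordinates to $-1$. Apply Theorem 3.2, which gives a graph of size $o(n)$. Label every marked node with the sign of $\Gamma$.

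Given a query set $I$, keep $J=I\cup(d+I)\cup\{2d+1\}$ and request the removal of every other $\mathcal C_j$. The request has polylogarithmic size. Afterwards,
$$y_iz'_i=|\Gamma|\,(2|I_i\cap I|-1).\tag{5}$$

**Anchors.** We add components that hold the weight near a known positive value. Take positive integers with $\alpha_1+\alpha_2=L^3$. On the node set $\{\pm1\}\times[\alpha_1]\times[\alpha_2]$, join $(\varsigma,i,j)$ to every $(\varsigma,i',j)$, itself included, and to every $(-\varsigma,i,j')$.

The feature $\varsigma$ is an eigenvector of $\mathbf P$ with eigenvalue $(\alpha_1-\alpha_2)/L^3$. These values come within $2/L^3$ of every point of $[-1,1]$. By Markov's inequality, one of them has $z_0:=|f((\alpha_1-\alpha_2)/L^3)|\ge1/4$. Label each node of this component with the sign of its embedding.

Add copies of the component until they contain $n_0\ge n/2$ nodes, and then add isolated nodes to reach $n$. The training set consists of the anchors and the marked nodes. The graph has $\tilde O(n)$ edges.

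Let $w_0$ minimize $\mathcal L_0(w)=n_0l(z_0w)+\lambda n_tw^2/2$. The derivative of $\mathcal L_0$ at zero is at most $-n/16$, and its second derivative is $O(n)$. Hence $w_0=\Omega(1)$. Compute $w_0$ to accuracy $n^{-2}$ during preprocessing.

**Reading the answer.** Put $\Delta=e^{bL/2}/n$. Then $\Delta=n^{-1+\Omega(1)}$ and $\Delta=o(1)$. By (5), at any $w\ge w_0/2$, the marked nodes with $I_i\cap I\ne\emptyset$ together contribute $o(1)$ to the derivative of the objective.

If no $I_i$ is disjoint from $I$, strong convexity gives $|w'-w_0|=o(1/n)$.

If some $I_i$ is disjoint from $I$, each such node contributes at least $|\Gamma|/2$ to the derivative at every $w\ge0$. The derivative at $w_0-\Delta$ is then at least $|\Gamma|/2-O(n\Delta)-o(1)>0$. Hence $w'<w_0-\Delta$.

The retrained learner is within $\Delta/3$ of $w'$ with probability $1-o(1)$. By the certificate, the mechanism is within $\Delta/3$ of $w'$ with probability at least $3/4-o(1)$. Comparing its output with $w_0-\Delta/2$ answers the query. We then undo its memory writes.

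Preprocessing takes time $n^{O(1)}=N^{O(1)}$. A query takes time $N^{(E-\gamma)/(\kappa\nu)+o(1)}$, and this exponent is below one. This contradicts Fact 2.1. ∎

### B.5 Proof of Corollary 4.4

We adapt Appendix B.3. Deleting $k$ feature rows changes $\mathbf Z$ by at most $\sqrt k$ in Frobenius norm, so it contributes $O(k)$ to the spread. In the representation of $\mathbf Z'$, add these nodes to $U$ and take $\mathbf r_0=\mathbf D'^{-1/2}\mathbf x'-\mathbf D^{-1/2}\mathbf x$.

Deleting $k$ labels changes the gradient at $\mathbf w^\star$ by $O(\sqrt{kn})$, including the change in the regularizer. So Lemma B.4 holds with $S+k$ in place of $S$. The deleted terms are subtracted explicitly in each gradient evaluation. A node request combines these operations with edge removals. This proves both upper bounds.

For the lower bound, cut horn $j$ by removing both copies of its layer $0$. These nodes are unlabeled and have total degree $L^{O(1)}$. Step 4 of Appendix B.2 is unchanged. ∎

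### B.6 Proof of Theorem 4.5

For part 1, choose $\theta>0$ with $\kappa g(\theta)/\theta\le\kappa s+\gamma/2$. For each embedding column $\mathbf z$, Hölder's inequality and Theorem 3.1 give
$$\|\mathbf z'-\mathbf z\|_1\le n^{1/p}\|\mathbf z'-\mathbf z\|_q\le n^{1+\kappa g(\theta)+o(1)}(k/n)^\theta\le n^{1-\theta\gamma/2+o(1)}.$$
The same bound holds for $S$. Lemma B.4 gives the claim with $\beta=\theta\gamma/5$.

For part 2, apply Theorem 3.2 with the pair $(s,0)$. Take $\mu=\nu$ slightly below $\min\{s,1/\kappa\}$ and $-\beta/\kappa<b<0$. Take $K=1$, $N=\lfloor e^{\mu L}\rfloor$ and every $\chi_i=1$.

Use $n^{1-\kappa\mu-o(1)}$ copies of the graph, of total size at most $n/2$. Fill up with isolated training nodes of feature zero. The other training nodes are the $n^{1-o(1)}$ marked nodes, labeled with the sign of $\Gamma$.

Removing every copy of $\mathcal C_1$ takes $n^{1-\kappa\mu+o(1)}$ removals, and changes each marked embedding from $\Gamma$ to zero. Thus $w'=0$. Before the removal, the derivative of the objective at zero has magnitude at least $n^{1+\kappa b-o(1)}$. Smoothness gives $|w^\star|\ge n^{\kappa b-o(1)}\ge n^{-\beta}$. ∎

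### B.7 Proof of Proposition 5.1

Write $\eta=\eta(\theta)$. The region $\Omega_\theta$ contains $\pm\mathrm i\eta$. It lies in the ellipse with foci $\pm1$ and semi-axes $\sqrt{1+\eta^2}$ and $\eta$, because each generating ellipse does. Convexity of $\sinh$ gives
$$\sinh(\Lambda\theta)\le\eta(\theta)\le\theta.\tag{6}$$

**Part 1.** Bernstein's inequality gives $g\le\operatorname{arsinh}\eta$. Equality holds for $T_L$, since $2|T_L(\mathrm i\eta)|\ge(\eta+\sqrt{1+\eta^2})^L-1$.

By (6), $\operatorname{arsinh}\eta(\theta)\ge\Lambda\theta$. On the other hand,
$$\frac{\eta(\theta)}{\theta}\le\sup_\xi\frac{\xi\cosh\theta\xi}{\cosh\xi}\longrightarrow\Lambda\qquad(\theta\to0).$$
So the Chebyshev slope is $\Lambda$, and no family has a larger slope.

For $0<\theta<1$, the maximizer defining $\eta$ is locally bounded in $\theta$. It is unique by the case $\psi=\pi/2$ in the proof of Lemma B.1(b). Danskin's theorem therefore shows that $\eta$ is differentiable. Continuity at $0$ follows from (6). Continuity at $1$ follows from (6) and the bound $\liminf_{\theta\to1}\eta(\theta)\ge\tanh\xi$, valid for every $\xi$.

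**Part 2.** A GPR filter is bounded by one on the unit disc.

**Part 3.** On the ellipse above,
$$|f(\zeta)|\le\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^L\le(1+\eta^2)^{L/2}\le e^{L\theta^2/2}.$$

**Part 4.** Let $|t|\le1/2$. The region $\Omega_\theta$ contains the rhombus with vertices $\pm1$ and $\pm\mathrm i\eta$. By (6), it therefore contains the disc of radius $R=\theta/5$ about $t$.

Apply the two-constants theorem on the upper and lower half-discs. We have $|f|\le1$ on the diameter and $|f|\le M_\theta$ on the arc. The harmonic measure of the arc at $\zeta$ is at most $4|\zeta-t|/(\pi R)$. Put $B=\max\{1,\ln M_\theta\}$. It follows that $|f|\le e^{4/\pi}$ on the circle $|\zeta-t|=R/B$.

Cauchy's estimate now gives $|f'(t)|\le5e^{4/\pi}B/\theta\le18B/\theta$. Hence $g(\theta)\ge c\theta/18$. ∎
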